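\documentclass[preprint,amsmath,amssymb]{revtex4}
\usepackage{bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\begin{document}

\title{Limits of ensemble learning using simple perceptrons\\
with a common online learning rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An ensemble of $K$ sign perceptrons is analyzed in the limit of
infinite input dimension. The students learn a noiseless teacher online
from the same Gaussian inputs, use a common rule, and differ only in
their random initial weights. An inequality that limits the benefit of
variety among students is derived for general rules. Its dependence on
$K$ is $(\ln eK)^{3/2}$, and a time-dependent rule attains it up to a
constant factor. Suppose that the generalization errors of one student
and of an infinite ensemble decay with exponents $a>0$ and $b$. The
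possible pairs are shown to be exactly $a\le b\le(1+a)/2$, and all of
them occur for time-independent rules. The smallest coefficient of
$1/t$ in the error of the weight mean is then obtained for every $K$,
among time-independent rules for which the ratio of the ensemble error
to the student error has a positive limit. Within this class, AdaTron
learning with a tuned rate is optimal if and only if $K\le3$. Larger
ensembles reach the optimum by skipping some updates. Its value for
$K\to\infty$ is $0.886$, within $0.4\%$ of the known limit for
arbitrary learning schedules.
\end{abstract}
\maketitle

\section{INTRODUCTION}

In ensemble learning, several learning machines (students) are combined
so that their errors partly cancel \cite{Breiman,Freund}. This requires
students that differ from each other, and making them differ may make
each of them worse. Statistical mechanics allows the two effects to be
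compared quantitatively.

Krogh and Sollich \cite{Krogh} studied batch learning of linear students
and found that dividing noisy examples among them can be advantageous.
Hara and Okada \cite{Hara} solved the online dynamics of linear
ensembles. More recently, Ruben et al.\ \cite{Ruben} showed that
dividing a fixed number of random features among ridge regressors does
not improve on one optimally tuned regressor.

For a single student with a sign output, Kinouchi and Caticha \cite{KC}
found the optimal online rule. Its error is about $0.883/t$ after $t$
examples per weight, and its form has to be changed as learning
proceeds. AdaTron learning needs no such schedule. Biehl and Riegler
\cite{Biehl} obtained the error $3/(2t)$ for it, and Inoue and Nishimori
\cite{Inoue} reduced this to $4/(3t)$ by tuning one constant. Urbanczik
\cite{Urbanczik} treated infinite ensembles of students that differ in
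their initial weights. He found that the ensemble lowers the error by
the factor $1/\sqrt2$ in perceptron and AdaTron learning. He also showed
that one student with a time-dependent rule can imitate the ensemble, so
that $0.883/t$ is a lower bound for ensembles as well.

Miyoshi, Hara and Okada \cite{MHO} derived the dynamics for finite $K$
and general time-independent rules. They compared Hebbian, perceptron
and AdaTron learning, and concluded that AdaTron learning preserves the
most variety and gives the best ensemble. In their simulations of all
three rules, the ensemble changed the coefficient of the learning curve
but not its exponent.

These studies leave open how much variety can achieve when the rule is
chosen freely. Urbanczik's bound does not relate the error of an
ensemble to that of its students, and it does not identify the best
time-independent rule.

We treat these problems in the model of Ref.~\cite{MHO}, with Gaussian
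inputs, a noiseless teacher, a common rule, and infinite dimension. Let
$\epsilon_K$ be the error of the weight mean of $K$ students. First, we
prove for general rules, with or without a schedule, that
\[
\cot^2(\pi\epsilon_K(t))\le 66(\ln eK)^{3/2}
\int_0^t\frac{dt'}{\sin(\pi\epsilon_1(t'))}
\]
(Theorem~\ref{th:law}). Next, we show that the exponents $a>0$ of
$\epsilon_1$ and $b$ of $\epsilon_\infty$ fill exactly the region
$a\le b\le(1+a)/2$ (Theorem~\ref{th:exp}). An ensemble can therefore
improve the exponent. After that, we obtain the optimal coefficient of
$1/t$ for every $K$, among time-independent rules for which
$\epsilon_K/\epsilon_1$ has a positive limit (Theorem~\ref{th:coef}).
AdaTron learning attains it for $K\le3$ and for no larger $K$. Finally,
we construct a scheduled rule which shows that the factor
$(\ln eK)^{3/2}$ has the correct order (Theorem~\ref{th:log}). All three
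constructions rest on skipping updates, a deterministic counterpart of
online bagging \cite{Oza}.

\section{MODEL}

The teacher $\bm B$ and the initial students
$\bm J_1^0,\dots,\bm J_K^0$ are $N$ dimensional vectors with independent
${\cal N}(0,1)$ components. At step $m$, all of them receive a new input
$\bm x^m$ with independent ${\cal N}(0,1/N)$ components. We write
\[
t=\frac mN,\quad v=\bm B\cdot\bm x,\quad y={\rm sgn}(v),\quad
l_k=\frac{|\bm J_k|}{\sqrt N},\quad
u_k=\frac{\bm J_k\cdot\bm x}{l_k}.
\]
The update is
\begin{equation}
\bm J_k^{m+1}=\bm J_k^m+f_k\bm x^m,\qquad f_k=f(y,u_k).
\end{equation}
Here $f$ is any measurable function with $|f(y,u)|\le Ce^{C|u|}$. This
is the form of rule used in Ref.~\cite{MHO}, and we call it a
\emph{fixed rule}. A \emph{scheduled rule} may also depend piecewise
continuously on $t$, with the same growth bound on each bounded time
interval. Fixed rules are special cases of scheduled rules.

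The limit $N\to\infty$ is always taken first. The order parameters are
the common length $l$, the direction cosine $R$ between the teacher and
a student, and the direction cosine $q$ between two students. The
equations of Refs.~\cite{Urbanczik,MHO} can be written as
\begin{equation}
\frac{d(lR)}{dt}=\av{f_kv},\quad
\frac{d(l^2)}{dt}=2l\av{f_ku_k}+\av{f_k^2},\quad
\frac{d(l^2q)}{dt}=2l\av{f_ku_{k'}}+\av{f_kf_{k'}},
\label{ode}
\end{equation}
where $k\ne k'$, and $l=1$, $R=q=0$ at $t=0$. The averages are over
standard Gaussian variables with $\av{vu_k}=R$ and $\av{u_ku_{k'}}=q$.
They are smooth in $R$ and $q$ while the covariance is nonsingular, even
if $f$ is discontinuous in $u$. Self-averaging \cite{Reents} therefore
applies as usual. Our theorems are statements about the solution of
Eq.~(\ref{ode}), which does not depend on $K$.

The generalization error $\epsilon_K$ is the probability that the weight
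mean, whose output is ${\rm sgn}(\sum_ku_k)$, disagrees with the
teacher. Its limit for $K\to\infty$ at fixed $t$ is $\epsilon_\infty$.
The majority vote is considered in Sec.~\ref{sec:disc}.

Throughout, $\phi$ is the standard Gaussian density, $\phi_0=\phi(0)$,
$H(x)=\int_x^\infty\phi$ and $x_-=\max(-x,0)$. The variables $z,z'$ are
independent standard Gaussians. The letters $C,c$ denote positive
constants, which may depend on the rule unless they are called absolute.
We write $\sim$ when a ratio tends to one, and $\asymp$ when it stays
between two positive constants.

\section{THEORY}

\subsection{Reduced differential equations}

Let us put
\[
R=\cos\theta,\quad \sigma=\sin\theta,\quad r=lR,\quad s=l\sigma,\quad
\rho=\frac{q-R^2}{\sigma^2}.
\]
Then $u_k=Rv+\sigma z_k$, where the $z_k$ are standard Gaussians that
are independent of $v$ and have mutual correlation $\rho$. A small
$\rho$ means a large variety among students. The mean of the $z_k$ has
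variance $\rho_K=\rho+(1-\rho)/K$. Hence $\theta=\pi\epsilon_1$ and
\begin{equation}
\cot(\pi\epsilon_K)=\frac{\cot\theta}{\sqrt{\rho_K}},\qquad
I_K\equiv\cot^2(\pi\epsilon_K)=\frac{r^2}{s^2\rho_K}.
\label{IK}
\end{equation}

We express the rule through $g_y(x)=yf(y,yx)$, so that $x<0$ corresponds
to a wrong output. We also define the bilinear form
\[
Q_{R,\rho}(h,\tilde h)=\int_0^\infty dv\,\phi(\sigma v)
\av{h(Rv+z_1)\tilde h(Rv+z_2)},
\]
where the average is over $z_1,z_2$, and abbreviate
$Q_{R,\rho}(h,h)$ to $Q_{R,\rho}(h)$. With $h_y(x)=g_y(\sigma x)$, the
three quantities that govern the dynamics are
\begin{equation}
\Delta=\sum_{y=\pm1}\int h_y\phi,\quad
V(\rho)=\av{f_kf_{k'}}=\sigma\sum_{y=\pm1}Q_{R,\rho}(h_y),\quad
W=\av{f_k^2}=V(1).
\label{DVW}
\end{equation}
Expansion of $h(Rv+z)$ in Hermite polynomials of $z$ shows that
$Q_{R,\rho}(h)$ is a power series in $\rho$ with nonnegative
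coefficients. In particular, it is nonnegative, nondecreasing and convex
on $[0,1]$.

Since $z_{k'}-\rho z_k$ is independent of $(v,z_k)$, we have
$\av{f_kz_{k'}}=\rho\av{f_kz_k}$. Equation~(\ref{ode}) becomes
\begin{equation}
\dot r=\av{f_kv},\qquad
\frac{d(s^2)}{dt}=2s\av{f_kz_k}+W,\qquad
\dot\rho=\frac{V(\rho)-\rho W}{s^2}.
\label{red}
\end{equation}
The inequality $\av{f_kz_k}^2\le W$ gives $s^2\ge e^{-t}$. The numerator
of $\dot\rho$ is nonnegative for $\rho\le0$ and is at most $(1-\rho)W$.
Thus the solution exists for all $t$, and $0\le\rho<1$.

The variable $w=\sigma v-Rz_k$ is a standard Gaussian independent of
$u_k$, and $v=Ru_k+\sigma w$. Averaging over $w$ first, and using
$\phi(u)\phi(Ru/\sigma)=\phi_0\phi(u/\sigma)$, we obtain
\begin{equation}
\av{f_kw}=\int du\,[f(1,u)-f(-1,u)]\,\phi(u)\phi(Ru/\sigma)
=\phi_0\sigma\Delta.
\label{fw}
\end{equation}
Let $V_K=(1-1/K)V(\rho)+W/K$. Equation~(\ref{red}) gives
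$d(s^2\rho_K)/dt=2s\rho_K\av{f_kz_k}+V_K$. Differentiation of
Eq.~(\ref{IK}), together with Eq.~(\ref{fw}), then yields
\begin{equation}
\dot I_K=2\phi_0\Delta\,\frac{r}{s^2\rho_K}
-V_K\left(\frac{r}{s^2\rho_K}\right)^2 .
\label{master}
\end{equation}

\subsection{Lower bound for scheduled rules}

The right-hand side of Eq.~(\ref{master}) is at most
$\phi_0^2\Delta^2/V_K$, and it vanishes if $V_K=0$. To bound this ratio
we use the Gaussian average of the rule, which also underlies
Urbanczik's argument \cite{Urbanczik}. This average is an entire
function, so it cannot be sharply peaked at the decision boundary unless
the rule itself is very large.

Fix $h=h_y$ and put
\[
F(v)=\av{h(Rv+z)},\quad G(v)=e^{-\sigma^2v^2/4}F(v),\quad
A=\frac{Q_{R,0}(h)}{\phi_0}=\int_0^\infty G^2,\quad
M=\frac{Q_{R,1}(h)}{\phi_0}.
\]
There is a point $v_0\in[0,1]$ with $\av{h(Rv_0+z)^2}\le2M$. For complex
$\zeta$,
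\[
F(v_0+\zeta)=\av{h(Rv_0+z)e^{R\zeta z-R^2\zeta^2/2}},\qquad
\av{\bigl|e^{R\zeta z-R^2\zeta^2/2}\bigr|^2}=e^{R^2|\zeta|^2}.
\]
The Cauchy--Schwarz inequality gives $|F(v)|^2\le2Me^{|v-v_0|^2}$.
Therefore $|G(v)|\le4\sqrt M e^{3|v|^2/2}$ in the whole complex plane.

Let $\Pi$ be the Taylor polynomial of $G$ at zero of degree less than
$n$, and let $X=e^{-3}\sqrt n$. Cauchy's estimate on the circle
$|v|=\sqrt n$ shows that, on $[0,X]$,
\[
|G-\Pi|\le\frac{4\sqrt M e^{3n/2}e^{-3n}}{1-e^{-3}}
\le5\sqrt M e^{-3n/2}.
\]
Expansion in Legendre polynomials gives the classical inequality
$\Pi(0)^2\le(n^2/X)\int_0^X\Pi^2$ \cite{Szego}. Since
$\Pi(0)=\int h\phi$, it follows for every integer $n\ge1$ that
\[
\left(\int h\phi\right)^2\le2e^3n^{3/2}A+50n^2e^{-3n}M
\le41n^{3/2}(A+e^{-n}M).
\]
Adding the two values of $y$, we find
\begin{equation}
\Delta^2\le\frac{82\,n^{3/2}}{\phi_0\sigma}\left[V(0)+e^{-n}W\right].
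\label{key}
\end{equation}

Now write $\Lambda_K=(\ln eK)^{3/2}$ and choose
$n=\lfloor\ln eK\rfloor$. Both $V(0)$ and $e^{-n}W$ are at most $V_K$.
Since $164\phi_0<66$, we obtain $\dot I_K\le66\Lambda_K/\sigma$.

Suppose in addition that $\rho\le1/K$ for large $t$, so that
$1/K\le\rho_K\le2/K$. Put $Y=\int_0^tdt'/\sigma$ and
$\beta=132\Lambda_K/K$. Then $I_1=\rho_KI_K\le\beta Y$ and
$\dot Y=\sqrt{1+I_1}\le\sqrt{1+\beta Y}$. Hence
$\sqrt{I_1}\le\sqrt{1+\beta Y}\le\beta t/2+O(1)$. Together with
$I_K\le KI_1$, this proves the following.

\begin{theorem}\label{th:law}
For every scheduled rule, every finite $K$ and every $t\ge0$,
\begin{equation}
\cot^2(\pi\epsilon_K(t))\le66\Lambda_K
\int_0^t\frac{dt'}{\sin(\pi\epsilon_1(t'))}.
\label{law}
\end{equation}
If $\rho(t)\le1/K$ for all large $t$, then
\begin{equation}
\liminf_{t\to\infty}t\epsilon_1\ge\frac{K}{66\pi\Lambda_K},\qquad
\liminf_{t\to\infty}t\epsilon_K\ge\frac{\sqrt K}{66\pi\Lambda_K}.
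\label{price}
\end{equation}
\end{theorem}

\subsection{Lower bound for fixed rules}

A fixed rule has to work at every value of $\sigma$. This gives a
sharper bound, which we obtain by averaging over $\ln\sigma$.

We first calculate the form $Q$ for the AdaTron function $x_-$. The
integral $\int_0^\infty dv\av{(v+z_1)_-(v+z_2)_-}$ equals $2\phi_0/3$ at
$\rho=1$. By Price's formula
$\partial_\rho\av{U(z_1,z_2)}=\av{\partial_1\partial_2U}$ \cite{Price},
its first derivative at $\rho=1$ is $\int_0^\infty H=\phi_0$. Its second
derivative is the integral of the density of $(z_1,z_2)$ along the half
diagonal, which is $1/(4\sqrt{\pi(1-\rho)})$. Thus
\begin{equation}
Q_{1,\rho}(x_-)=\frac23\phi_0^2\,\Gamma(\rho),\qquad
\Gamma(\rho)=1-\frac32(1-\rho)+\frac{(1-\rho)^{3/2}}{\sqrt2}.
\label{Gamma}
\end{equation}
The function $\Gamma$ is positive and strictly convex on $[0,1]$, with
$\Gamma(1/2)=1/2$, $\Gamma'(1/2)=3/4$ and $\Gamma(1)=1$.

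Consider a fixed rule, and suppose that
$\liminf t^{-1}\cot\theta>c_0>0$. We shall bound $c_0$ from above.

\emph{Convergence of the length.} Equation~(\ref{price}) with $K=1$
shows that $I_1\asymp t^2$ and $\sigma\asymp1/t$.
Equation~(\ref{key}) with $n=1$ gives $\Delta^2\le CW/\sigma$. From
Eq.~(\ref{master}),
\begin{equation}
\frac{d\ln I_1}{dt}=\frac{2\phi_0\Delta}{r}-\frac{WI_1}{r^2}
\le\frac{C}{\sigma I_1}-\frac{WI_1}{2r^2}.
\label{logI}
\end{equation}
Integration over $[t,2t]$ gives $\int_t^{2t}W/r^2\le Ct^{-2}$. Since
$|\dot r|\le\sqrt W$, we have $\int_t^{2t}|\dot r|/r\le Ct^{-1/2}$.
Summing over dyadic intervals shows that $r$ has a finite positive
limit. Multiplying $f$ and $l$ by the same constant changes neither
$\theta$ nor $\rho$, so we may assume $r\to1$.

\emph{Size of the rule.} For a fixed rule and $R>0$, the quantities $W$
and $\Delta$ depend only on $\sigma$. Each small value of $\sigma$ is
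taken at a large time at which $\dot I_1\ge0$. At that time the equality
in Eq.~(\ref{logI}) gives $WI_1\le C\sqrt{W/\sigma}$. Therefore, for all
small $\sigma$,
\begin{equation}
W=\sum_y\int dx\,g_y(x)^2\phi(x)H(-Rx/\sigma)\le C\sigma^3,\qquad
|\Delta|\le C\sigma.
\label{size}
\end{equation}
Letting $\sigma\to0$, we see that $g_y=0$ almost everywhere on $x>0$.
Restricting the integral to $[-\sigma,0]$ gives
$\int_{-\sigma}^0g_y^2\le C\sigma^3$. With the growth bound on $f$, this
extends to $\int_{-X}^0g_y^2\le CX^3e^{CX}$ for all $X>0$.

The functions $\hat h_y(x)=g_y(\sigma x)/\sigma$ obey the same bound,
uniformly in $\sigma\le1$. Hence $\int\hat h_y^2e^{-x^2/8}\le C$, and for
any function $m$,
\begin{equation}
\left|\int\hat h_ym\right|\le C\|m\|,\qquad
\|m\|^2\equiv\int_{-\infty}^0dx\,m(x)^2e^{x^2/8}.
\label{dual}
\end{equation}

\emph{Comparison with AdaTron learning.} We treat two cases together.
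In the first, $K=1$ and $\rho_*=1$. In the second, $K=\infty$ and we
assume $\rho(t)\to\rho_*>0$. In both cases $\rho_K\to\rho_*$ and
$V_K=V(\rho_K)$. Put $Z=\sqrt{\rho_*I_K}$, so that $\sigma Z\to1$.
Equations~(\ref{DVW}), (\ref{master}) and (\ref{size}) give
\begin{equation}
\dot Z=\frac{\phi_0\Delta Z}{r}-\frac{V_KZ^3}{2\rho_*r^2}
=\sum_y\left[\phi_0\int\hat h_y\phi
-\frac{Q_{R,\rho_K}(\hat h_y)}{2\rho_*}\right]+o(1).
\label{Zdot}
\end{equation}
Since $Q$ is nonnegative, for every $\lambda$ we have
\begin{equation}
Q_{R,\rho}(\hat h_y)\ge2\lambda\int\hat h_ym_{R,\rho}
-\lambda^2Q_{R,\rho}(x_-),
\label{tangent}
\end{equation}
where the kernel of $Q_{R,\rho}(\,\cdot\,,x_-)$ is
\[
m_{R,\rho}(x)=\int_0^\infty dv\,\phi(\sigma v)\phi(x-Rv)
\av{\bigl((1-\rho)Rv+\rho x+\sqrt{1-\rho^2}\,z\bigr)_-}.
\]
For $x\le0$, $1/2\le R\le1$ and $0\le\rho\le1$, this kernel is jointly
continuous and is bounded by $Ce^{-x^2/4}$. By Eq.~(\ref{dual}) and
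dominated convergence, $m_{R,\rho_K}$ can be replaced by $m_{1,\rho_*}$
with an error $o(1)$.

We choose
\[
\lambda=\frac{3\rho_*}{2\Gamma(\rho_*)},\qquad
m_*=\phi_0\phi-\frac{\lambda}{\rho_*}m_{1,\rho_*}.
\]
By Eq.~(\ref{Gamma}), this choice makes $\int x_-m_*=0$. Substitution of
Eq.~(\ref{tangent}) into Eq.~(\ref{Zdot}) gives
\begin{equation}
\dot Z\le\lambda\phi_0^2+D(-\ln\sigma)+o(1),\qquad
D(\tau)=e^{2\tau}\sum_y\int_0^\infty dx\,g_y(-x)\,m_*(-e^\tau x).
\label{ZD}
\end{equation}

The function $D$ has two properties on $\tau\ge0$. First, it is
uniformly continuous. This follows from Eq.~(\ref{dual}), because
$\|e^{2\delta}m_*(e^\delta\,\cdot\,)-m_*\|\to0$ as $\delta\to0$. Second,
it has a bounded primitive. Indeed, let $E(X)=\int_0^Xxm_*(-x)dx$. Since
$E(\infty)=0$, we have $|E(X)|\le CX^2e^{-X^2/4}$. With
$\sigma=e^{-\tau}$, the function
\[
\sum_y\int_0^\infty dx\,g_y(-x)\frac{E(e^\tau x)}{x^2}
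=\sum_y\int_0^\infty dx\,\hat h_y(-x)\frac{E(x)}{x^2}
\]
has derivative $D(\tau)$ and is bounded by Eq.~(\ref{dual}).

\emph{Average over scales.} Fix $\delta>0$ and put
$S(\xi)=\lambda\phi_0^2+\delta+D(\ln\xi)$. Since
$\ln Z=-\ln\sigma+o(1)$, there is a time after which $\dot Z<S(Z)$ and
$Z\ge c_0t$. Each large level $\xi$ is first reached no later than
$\xi/c_0$, and $\dot Z\ge0$ at that moment. Therefore, for a large fixed
$\xi_0$ and all $\xi\ge\xi_0$,
\[
S(\xi)>0,\qquad \int_{\xi_0}^\xi\frac{d\xi'}{S(\xi')}\le\frac{\xi}{c_0}.
\]
Let $L=\ln(\xi/\xi_0)$. Integration by parts and the bounded primitive
of $D$ give, respectively,
\[
\int_{\xi_0}^\xi\frac{d\xi'}{\xi'S(\xi')}\le\frac{1+L}{c_0},\qquad
\int_{\xi_0}^\xi\frac{S(\xi')}{\xi'}d\xi'
=(\lambda\phi_0^2+\delta)L+O(1).
\]
The product of these integrals is at least $L^2$ by the Cauchy--Schwarz
inequality. Letting $L\to\infty$ and then $\delta\to0$, we obtain
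$c_0\le\lambda\phi_0^2=3\rho_*/(4\pi\Gamma(\rho_*))$.

Finally, if $\rho(t)\to0$, then Eq.~(\ref{price}) holds for every $K$,
and $t\epsilon_1\to\infty$. We have proved the following.

\begin{lemma}\label{lem:fixed}
Every fixed rule satisfies $\limsup t\epsilon_1\ge4/3$. If
$\rho(t)\to\rho_*$, it also satisfies
$\limsup t\epsilon_1\ge4\Gamma(\rho_*)/(3\rho_*)$, where the right-hand
side is infinite for $\rho_*=0$.
\end{lemma}

\section{RESULT}

\subsection{Thinning of updates}

The students have no random numbers with which to select examples. The
fine digits of their internal potentials can serve this purpose. For
$p\ge1$ and $0<\nu\le1$, we define on $x>0$
\begin{equation}
\chi(x)=\begin{cases}1,&1/x-\lfloor1/x\rfloor<\nu x^{p-1},\\
0,&\text{otherwise},\end{cases}
\label{chi}
\end{equation}
and put $\chi(0)=0$. A student updates only when $\chi(|u_k|)=1$. No
update is skipped if $p=\nu=1$.

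In the interval $(1/(j+1),1/j]$, the set where $\chi=1$ has length
$\sim\nu j^{-1-p}$. Hence $\int_0^X\chi\sim\nu X^p/p$ as $X\to0$, and
$\int_0^X\chi\le CX^p$ for all $X$. The measures
$\sigma^{1-p}\chi(\sigma|x|)dx$ therefore converge on bounded intervals
to $\nu|x|^{p-1}dx$ as $\sigma\to0$, and their mass on $[-X,X]$ is at
most $CX^p$.

Let $h$ be continuous, with exponential decay at $+\infty$ and at most
exponential growth at $-\infty$. Put $h_\sigma(x)=h(x)\chi(\sigma|x|)$
and $\bar h(x)=\nu|x|^{p-1}h(x)$. For each fixed $\rho\in[0,1)$, as
$R\to1$,
\begin{equation}
\begin{gathered}
\sigma^{1-p}\int h_\sigma\phi\to\int\bar h\phi,\qquad
\sigma^{1-p}Q_{R,1}(h_\sigma)\to Q_{1,1}(h,\bar h),\\
\sigma^{2-2p}Q_{R,\rho}(h_\sigma)\to Q_{1,\rho}(\bar h).
\end{gathered}
\label{thin}
\end{equation}
Indeed, since $\chi^2=\chi$, the first two quantities are integrals
against the above measure, and the third is an integral against its
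square. The Gaussian kernels are continuous, converge locally uniformly,
and are bounded by $Ce^{-cx_-^2}$ in each variable. After multiplication
by the factors $h$, the integrands decay exponentially, uniformly in
$R\ge1/2$, so that the tails are negligible.

We also need to locate $\rho(t)$. With $\psi_t(x)=V(x)/W$,
Eq.~(\ref{red}) reads
\begin{equation}
\dot\rho=\frac{W}{s^2}\,[\psi_t(\rho)-\rho].
\label{rho}
\end{equation}
The function $\psi_t(x)-x$ is convex on $[0,1]$ and vanishes at $x=1$.
If it is at most $-c$ at a point $x_0$, it is at most $-c(1-x)$ on
$[x_0,1]$. Then $\ln(1-\rho)$ grows at a rate of at least $cW/s^2$ while
$\rho\ge x_0$. If it is at least $c$ at $x_0$, it is at least $c$ on
$[0,x_0]$. This gives the following criterion.

\begin{lemma}\label{lem:rho}
Let $\int^\infty W/s^2\,dt=\infty$ and $0<x_0<1$. If
$\limsup\psi_t(x_0)<x_0$, then $\rho(t)\le x_0$ for large $t$. If
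$\liminf\psi_t(x_0)>x_0$, then $\rho(t)\ge x_0$ for large $t$.
\end{lemma}

\subsection{Thinned AdaTron learning: exponents}

We define thinned AdaTron learning as the fixed rule
\begin{equation}
f(y,u)=-\eta\,u\,\Theta(-yu)\,\chi(|u|),
\label{TA}
\end{equation}
where $\Theta$ is the step function and $0<\eta\le2$. Thus
$g_y(x)=\eta x_-\chi(|x|)$. Let $\omega=\eta/l$ and
\[
P=\int_0^\infty dx\,x\chi(x)\phi(x)\phi(x\cot\theta),\qquad
T=\int_0^\infty dx\,x^2\chi(x)\phi(x)H(x\cot\theta).
\]
The sample averages are $\av{f_kw}=2\eta P$, $\av{f_ku_k}=-2\eta T$ and
$W=2\eta^2T$. Equation~(\ref{ode}) becomes
\begin{equation}
\dot\omega=\omega^2(2-\omega)T,\qquad
\dot\theta=-2\omega P+\omega^2T\cot\theta.
\label{TAode}
\end{equation}
The inequality $xH(x)<\phi(x)$ gives $T\cot\theta<P$. Hence $\omega$
stays in $[\eta,2]$, $\dot\theta<-\omega(2-\omega)P$, and $\theta$
decreases from $\pi/2$ to zero.

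Moreover, $|d\ln\omega/d\theta|\le T/P$. This ratio is less than
$\tan\theta$ and is continuous at $\pi/2$, so it is bounded. As
$\theta\to0$, therefore, $\omega$ converges uniformly in $\eta$ to a
limit $\omega_\infty\le C\eta$. The limit is continuous in $\eta$ and
equals $2$ at $\eta=2$. Thus every $\omega_\infty\in(0,2]$ is obtained
for some $\eta$.

Let $\mu_p=\int_0^\infty x^p\phi\,dx$. Equation~(\ref{thin}) and
integration by parts give
\[
P\sim\nu\phi_0\mu_p\theta^{p+1},\qquad
T\sim\frac{p+1}{p+2}\,\nu\phi_0\mu_p\theta^{p+2}.
\]
With $\gamma=\omega_\infty(p+1)/(2p+4)<1$ and
$\kappa=2\gamma/(1-\gamma)$, we obtain
\begin{equation}
\theta^{-p}\sim2p\,\omega_\infty\nu\phi_0\mu_p(1-\gamma)\,t,\qquad
\frac{W}{s^2}\sim\frac{\kappa}{pt}.
\label{TAasy}
\end{equation}
The exponent of one student is $a=1/p$, and $\kappa$ can take any value
in $(0,2p+2]$.

Let $p>1$. By Eq.~(\ref{thin}), both $\psi_t(0)$ and $\psi_t(1/2)$ are
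of order $\theta^{p-1}\asymp t^{-(1-a)}$. Lemma~\ref{lem:rho} gives
$\rho\le1/2$ for large $t$, and then $\psi_t(\rho)\asymp t^{-(1-a)}$ by
monotonicity. Equation~(\ref{rho}) has the integrating factor
$t^{\kappa a+o(1)}$. Hence
\[
\rho=t^{-\min(\kappa a,\,1-a)+o(1)}.
\]
Since $\epsilon_\infty\sim\epsilon_1\sqrt\rho$, the exponent of the
ensemble is $b=a+\min(\kappa a,1-a)/2$. This takes every value in
$(a,(1+a)/2]$. The largest value is obtained with the explicit choice
$\eta=2$.

To obtain $b=a<1$, we replace $\chi(x)$ by $\min(1,x^{p-1})$. Then
$W=2\eta^2T_2$, where $T_2\le T$ is defined with $\chi^2$ in place of
$\chi$, and
\[
\dot\omega=\omega^2(2T-\omega T_2),\qquad
\dot\theta=-2\omega P+\omega^2T_2\cot\theta.
\]
While $\omega\le1$, we have $\omega P\le-\dot\theta\le2\omega P$ and
$|d\ln\omega/d\theta|\le2T/P\le C$. For small $\eta$, therefore,
$\omega$ stays in $[\eta,1]$ and $\theta\asymp t^{-1/p}$. Now
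$W/s^2=O(\theta^{2p-1})$ is integrable. Since $\dot\rho(0)>0$ and
$\dot\rho\ge-\rho W/s^2$, we get $\liminf\rho>0$, so that $b=a$. The
pair $a=b=1$ is realized in the next subsection.

Conversely, suppose that a scheduled rule has $\epsilon_1=t^{-a+o(1)}$
with $a>0$. Then $b\ge a$ because $\rho\le1$, and $a\le1$ by
Eq.~(\ref{price}) with $K=1$. Equation~(\ref{law}) holds for all $K$
simultaneously, so at time $t$ we may take $K=\lceil t^4\rceil$. This
gives
\[
\tan^2(\pi\epsilon_\infty)\ge\frac1{I_K}-\frac{\tan^2\theta}{K}
\ge t^{-1-a-o(1)}.
\]
The region of exponents is thus determined.

\begin{theorem}\label{th:exp}
If a scheduled rule has $\epsilon_1=t^{-a+o(1)}$ and
$\epsilon_\infty=t^{-b+o(1)}$ with $a>0$, then
\[
a\le b\le\frac{1+a}{2}.
\]
Every pair with $a>0$ that satisfies these inequalities is realized by a
fixed rule.
\end{theorem}

\subsection{Thinned AdaTron learning: coefficients}

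We now take $p=1$, so that a student asymptotically corrects a fraction
$\nu$ of its mistakes. Equations~(\ref{Gamma}), (\ref{thin}) and
(\ref{TAasy}) give
\[
t\epsilon_1\to\frac{3}{\nu\,\omega_\infty(3-\omega_\infty)},\qquad
\psi_t(x)\to\nu\Gamma(x)\quad(0\le x<1).
\]
Given $\rho_*\in(0,1/2]$, choose $\nu=\rho_*/\Gamma(\rho_*)\le1$. The
strictly convex function $\nu\Gamma(x)-x$ vanishes at $\rho_*$ and is
nonpositive at $1$. It is therefore positive on $[0,\rho_*)$ and
negative on $(\rho_*,1)$, and Lemma~\ref{lem:rho} gives
$\rho\to\rho_*$. Choosing $\eta$ so that $\omega_\infty=3/2$, we obtain
\begin{equation}
t\epsilon_K\to c_K(\rho_*),\qquad
c_K(\rho)=\frac{4\Gamma(\rho)}{3\rho}\sqrt{\rho+\frac{1-\rho}{K}}.
\label{cK}
\end{equation}

For $\nu=1$ this recovers the coefficient $4/3$ of Ref.~\cite{Inoue} and
the factor $1/\sqrt2$ of Ref.~\cite{Urbanczik}. In this unthinned case,
$\rho\to1/2$ also holds for $\eta>2$. Indeed, $\omega$ then decreases
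within $(2,\eta]$ and $\theta$ stays below $\pi/2$. If
$\int^\infty T\,dt<\infty$, then $\theta\to0$ because $\dot\theta$ is
bounded. Otherwise $\omega\to2$, and $\theta\to0$ because
$\sup_\theta(T\cot\theta)/P<1$. Since $\dot\theta\ge-C\theta^2$, the
quantity $W/s^2\asymp\theta$ is not integrable, and
Lemma~\ref{lem:rho} applies. By Lemma~\ref{lem:fixed}, no constant rate
gives ordinary AdaTron learning a coefficient below $c_K(1/2)$.

Next, consider any fixed rule for which $t\epsilon_K$ is bounded and
$\epsilon_K/\epsilon_1$ has a positive limit, where $K\ge2$. Then
$t\epsilon_1$ is bounded, and Eq.~(\ref{IK}) shows that $\rho$ has a
limit $\rho_*$. Lemma~\ref{lem:fixed} excludes $\rho_*=0$. Its second
bound gives $\limsup t\epsilon_K\ge c_K(\rho_*)$ if $\rho_*\le1/2$. Its
first bound gives $\limsup t\epsilon_K\ge c_K(1/2)$ if $\rho_*\ge1/2$,
and also if $K=1$. The optimum is therefore the minimum of $c_K$ on
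$(0,1/2]$.

It remains to locate this minimum. Put $x=2\rho\le1$. The tangent of
$\Gamma$ at $1/2$ gives $\Gamma(\rho)\ge(1+3x)/8$, so that
\[
\frac{c_3(\rho)^2}{c_3(1/2)^2}\ge\frac{(1+3x)^2(1+x)}{32x^2}
=1+\frac{(1-x)^2(1+9x)}{32x^2}\ge1.
\]
For $\rho\le1/2$, the ratio $c_K(\rho)/c_K(1/2)$ is nonincreasing in
$K$. Thus the minimum is at $1/2$ for $K\le3$. On the other hand,
\[
\frac{d\ln c_K}{d\rho}\bigg|_{\rho=1/2}=\frac{K-1}{K+1}-\frac12,
\]
which is positive for $K\ge4$.

\begin{theorem}\label{th:coef}
Let $1\le K\le\infty$ and $c_K^*=\min_{0<\rho\le1/2}c_K(\rho)$, with
$c_K$ given by Eqs.~(\ref{Gamma}) and (\ref{cK}). Every fixed rule for
which $\epsilon_K/\epsilon_1$ has a positive limit satisfies
\[
\limsup_{t\to\infty}t\epsilon_K\ge c_K^*.
\]
For $K=1$ this covers all fixed rules. A thinned AdaTron rule in this
class attains $t\epsilon_K\to c_K^*$. Ordinary AdaTron learning with a
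suitable constant rate attains it if and only if $K\le3$.
\end{theorem}

The first values are $c_1^*=4/3$, $c_2^*=2/\sqrt3\simeq1.155$ and
$c_3^*=\frac43\sqrt{2/3}\simeq1.089$. For $K=\infty$, the derivative of
$c_\infty$ has the sign of $2-\xi-4\xi^2$, where $\xi=\sqrt{(1-\rho)/2}$.
The optimum is therefore
\[
\rho_*=\frac{\sqrt{33}-1}{16},\qquad \nu\simeq0.819,\qquad
c_\infty^*\simeq0.8864,
\]
compared with $2\sqrt2/3\simeq0.943$ for ordinary AdaTron learning.

\subsection{Learning with a Laguerre function}

Finally, we construct a scheduled rule that attains
Theorem~\ref{th:law} up to constants. Let
$n=1+\lfloor(\ln K)/16\rfloor$, so that $n\ge(\ln eK)/17$. Using the
Laguerre polynomials $L_j$, we put
\[
F(x)=e^{-\sqrt n\,x}\sum_{j=0}^{n-1}L_j(2\sqrt n\,x),\qquad
h(x)=\av{F(x+iz')}.
\]
The function $h$ is a real polynomial times $e^{-\sqrt n\,x}$. The
distribution of $z+iz'$ is invariant under rotations, so the mean value
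property gives $\av{h(v+z)}=F(v)$. From $L_j(0)=1$ and orthonormality
\cite{Szego},
\[
\int h\phi=F(0)=n,\qquad
A\equiv\frac{Q_{1,0}(h)}{\phi_0}=\int_0^\infty F^2=\frac{\sqrt n}{2}.
\]
The series of $L_j$ gives $|L_j(\zeta)|\le e^{2\sqrt{j|\zeta|}}$, and
hence $|L_j(2\sqrt n\,\zeta)|\le e^{4n+\sqrt n|\zeta|/2}$ for $j<n$.
Therefore
\begin{align*}
M\equiv\frac{Q_{1,1}(h)}{\phi_0}
&\le\int_0^\infty dv\av{|F(v+z+iz')|^2}\\
&\le n^2e^{8n}\av{e^{3\sqrt n|z|+\sqrt n|z'|}}
\int_0^\infty e^{-\sqrt n\,v}dv
\le4n^{3/2}e^{13n}.
\end{align*}
Thus $M/A\le e^{16n}\le e^{16}K$. We use the thinning (\ref{chi}) with
$p=1$ and $\nu=e^{-17}M/(KA)\le1/e$.

The students first follow ordinary AdaTron learning with $\eta=2$ until
$\theta$ is small. They then use
\begin{equation}
g_y(x)=\alpha\,h(x/\sigma)\chi(|x|),\qquad
\alpha=\frac{\phi_0\Delta_0s^2}{rW_0},
\label{Lag}
\end{equation}
where $\Delta_0$ and $W_0$ are the values of $\Delta$ and $W$ for
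$\alpha=1$. These depend only on $\theta$, and Eq.~(\ref{thin}) gives
$\Delta_0\to2\nu n$ and $W_0\sim2\sigma\nu\phi_0M$.
Equation~(\ref{master}) becomes
\[
\dot I_1=\frac{\phi_0^2\Delta_0^2}{W_0}
\sim\frac{2\phi_0\nu n^2}{M}\sqrt{I_1},\qquad
\frac{W}{s^2}=\frac{\dot I_1}{I_1}.
\]
The first equation determines $\theta(t)$ for all later times. The
ratios $\alpha/l$ and $\dot l/l$ are continuous functions of $\theta$,
so $l$ stays finite and positive. Hence Eq.~(\ref{Lag}) is a scheduled
rule, and
\[
\cot\theta\sim\frac{2\phi_0e^{-17}n^{3/2}}{K}\,t.
\]

The power series of $Q$ gives $Q_{1,x}(h)\le\phi_0(A+xM)$. By
Eq.~(\ref{thin}),
\[
\lim_{t\to\infty}\psi_t(x)\le\nu\left(\frac AM+x\right)
\le\frac{e^{-17}}{K}+\frac xe,
\]
which is less than $x$ at $x=1/(2K)$. Lemma~\ref{lem:rho} gives
$\rho\le1/K$ for large $t$, and then $I_K\ge KI_1/2$. Since
$1/\sigma\sim\cot\theta$, we arrive at the following.

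\begin{theorem}\label{th:log}
There are absolute constants $c,C>0$ such that, for every finite $K$,
some scheduled rule satisfies, for all large $t$,
\[
\rho\le\frac1K,\qquad
t\epsilon_K\le\frac{C\sqrt K}{\Lambda_K},\qquad
\cot^2(\pi\epsilon_K)\ge c\Lambda_K
\int_0^t\frac{dt'}{\sin(\pi\epsilon_1(t'))}.
\]
Thus, among scheduled rules, Eqs.~(\ref{law}) and (\ref{price}) are
sharp up to absolute constant factors.
\end{theorem}

\section{DISCUSSION}\label{sec:disc}

Let us first interpret the boundary $b=(1+a)/2$. Suppose that the
examples are divided among $t^{1-a}$ AdaTron students. Each student
receives $t^a$ examples per weight and has an error of order $t^{-a}$.
Averaging independent errors then gives $t^{-(1+a)/2}$. Rates of this
kind are familiar from averaging over split samples \cite{BDS}.
Theorem~\ref{th:exp} shows that students with identical examples and an
identical deterministic rule can reach this exponent, and that no common
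rule can exceed it. For instance, Eq.~(\ref{TA}) with $p=3$ and $\eta=2$
gives each student the exponent $1/3$ of perceptron learning, while the
ensemble has the exponent $2/3$.

Variety also has a cost. The ratios $\epsilon_\infty/\epsilon_1$
reported in Ref.~\cite{MHO} at $t=50$ were $0.99$, $0.72$ and $0.68$.
Thinning makes the limiting ratio arbitrarily small, but the best
ensemble in Theorem~\ref{th:coef} has the ratio
$\sqrt{\rho_*}\simeq0.545$. If the errors of $K$ students are required
to be nearly uncorrelated, in the sense $\rho\le1/K$, then the best
coefficient of the ensemble grows as $\sqrt K/(\ln K)^{3/2}$ even with a
schedule. The constants in this last statement have not been optimized,
and it describes very large $K$.

Theorem~\ref{th:coef} complements Urbanczik's result. When schedules are
allowed, an ensemble has no advantage over the best single student.
Among fixed rules, two AdaTron students already have a smaller
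coefficient than any single student. A large thinned ensemble reaches
$0.886/t$, against the scheduled optimum $0.883/t$. The ensemble thus
replaces almost all of the benefit of a schedule. Here it matters that a
fixed rule sees only $y$ and the normalized potential, since a rule that
also reads $l$ could use it as a clock.

We next compare the weight mean with the majority vote. Given
$u_1,\dots,u_K$, the potential $v$ is Gaussian, and by symmetry its mean
is a positive multiple of $R\sum_ku_k$. For $R\ge0$, no function of the
$u_k$ has an error below $\epsilon_K$, so our lower bounds carry over to
the vote. Conversely, for odd $K$ and $R>0$, the vote is wrong only if
$|v|\le|{\rm median}(z_k)|\tan\theta$. The mean absolute value of this
median is at most $\sqrt\rho+C/\sqrt K$, so the error of the vote is at
most an absolute constant times $\tan(\pi\epsilon_K)$. The exponents and
the orders in $K$ are therefore the same for the two methods. The exact
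coefficients for finite $K$ refer to the weight mean.

Some questions remain. For $K\ge2$, Theorem~\ref{th:coef} does not cover
rules for which $\epsilon_K/\epsilon_1$ has no positive limit. For
$K=\infty$, Urbanczik's bound leaves such rules less than $0.4\%$ to
gain. We do not know whether a fixed rule can attain
Theorem~\ref{th:log}. We also make no claim about $t\to\infty$ at finite
$N$.

\section{CONCLUSION}

We have analyzed how far an ensemble of sign perceptrons with a common
online rule can be improved, for Gaussian inputs, a noiseless teacher
and $N\to\infty$. The error of the ensemble is bounded below in terms of
the learning curve of one student, with a factor $(\ln eK)^{3/2}$ whose
order is sharp for scheduled rules. The exponents $a>0$ of a student and
$b$ of an infinite ensemble fill the region $a\le b\le(1+a)/2$. Among
fixed rules for which $\epsilon_K/\epsilon_1$ has a positive limit, the
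optimal coefficient of the weight mean is attained by AdaTron learning
for $K\le3$, and by AdaTron learning with skipped updates for $K\ge4$.

\begin{thebibliography}{99}
\bibitem{Breiman}
L. Breiman, Machine Learning {\bf 24}, 123 (1996).
\bibitem{Freund}
Y. Freund and R. E. Schapire, J. Comput. Syst. Sci. {\bf 55}, 119 (1997).
\bibitem{Krogh}
A. Krogh and P. Sollich, Phys. Rev. E {\bf 55}, 811 (1997).
\bibitem{Hara}
K. Hara and M. Okada, cond-mat/0402069.
\bibitem{Ruben}
B. S. Ruben, W. L. Tong, H. T. Chaudhry and C. Pehlevan,
arXiv:2412.05418.
\bibitem{KC}
O. Kinouchi and N. Caticha, J. Phys. A {\bf 25}, 6243 (1992).
\bibitem{Biehl}
M. Biehl and P. Riegler, Europhys. Lett. {\bf 28}, 525 (1994).
\bibitem{Inoue}
J. Inoue and H. Nishimori, Phys. Rev. E {\bf 55}, 4544 (1997).
\bibitem{Urbanczik}
R. Urbanczik, Phys. Rev. E {\bf 62}, 1448 (2000).
\bibitem{MHO}
S. Miyoshi, K. Hara and M. Okada, cond-mat/0403632.
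\bibitem{Oza}
N. C. Oza and S. Russell, in {\it Proceedings of the Eighth
International Workshop on Artificial Intelligence and Statistics} (2001).
\bibitem{Reents}
G. Reents and R. Urbanczik, Phys. Rev. Lett. {\bf 80}, 5445 (1998).
\bibitem{Szego}
G. Szeg\H{o}, {\it Orthogonal Polynomials}, 4th ed.
(American Mathematical Society, Providence, 1975).
\bibitem{Price}
R. Price, IRE Trans. Inf. Theory {\bf 4}, 69 (1958).
\bibitem{BDS}
M. Banerjee, C. Durot and B. Sen, Ann. Statist. {\bf 47}, 720 (2019).
\end{thebibliography}
\end{document}
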